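# On the Iteration and Sample Complexity of Distributional Policy Gradient Algorithms for Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conditional Value-at-Risk (CVaR) of a discounted cost is a nonsmooth function of the policy parameter. Yu, Xiao, and Ying [1] proved that their categorical distributional policy gradient algorithm (CDPG) reaches an $\epsilon$-stationary point of an $N$-atom surrogate in $O(N/(\alpha\epsilon^2))$ iterations, where $\alpha$ is the risk level. Their assumptions exclude the nonsmoothness, and their analysis does not count samples. Assuming only a regular policy class, we prove that CDPG reaches an $\epsilon$-stationary point of the true CVaR in $O(\epsilon^{-2})$ iterations, with a constant independent of both $\alpha$ and $N$. We then determine the sample complexity of the problem. A new model-free algorithm uses $\widetilde O(1/(\alpha\epsilon^4))$ trajectories in any parameter dimension, and every algorithm needs $\Omega(1/(\alpha\epsilon^4))$ in the worst case. Finding stationary points is therefore strictly harder for CVaR than for the expected cost.

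## I. Introduction

When rare failures are expensive, a policy with a low average cost can still be unacceptable. Risk-sensitive reinforcement learning (RL) therefore replaces the mean by a risk measure. A common choice is CVaR, the average of the worst $\alpha$-fraction of outcomes [2]. We study the static problem

$$\min_{\theta\in\mathbb R^d}\ F_\alpha(\theta):=\mathrm{CVaR}_\alpha(Z^s_\theta),\tag{1}$$

where $Z_\theta^s$ is the discounted cost of a stationary Markov policy $\pi_\theta$ started at $s$.

Early policy gradient methods for (1) have asymptotic guarantees [3], [4]. Finite-sample rates are available for smooth risk measures [5]–[7], down to $O(\epsilon^{-3.5})$ trajectories for smooth distortions [7]. These results exclude CVaR, which [5] lists as future work. Global guarantees have been obtained after augmenting the state with a budget [8], [9], which changes the policy class. The rate in [10] measures stationarity in the threshold variables rather than in $\theta$.

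The closest result is Theorem 3 of [1], which builds on categorical distributional RL [11], [12]. Stated for the gradient norm rather than its square, it gives $O(N/(\alpha\epsilon^2))$ iterations for the categorical surrogate of (1). It requires an absorbing state, bounded derivatives of the categorical masses, and *uniform quantile separation*: the level $1-\alpha$ must lie strictly inside a jump of the distribution function, with a margin uniform in $\theta$. On a connected parameter set, this last condition forces all policies to have the same Value-at-Risk (Remark 1). The proof also takes the expectation over trajectories exactly, so it gives no sample complexity.

This paper makes three contributions.

- Section III shows that $F_\alpha$ is semiconcave with a constant that does not depend on $\alpha$, and gives a version for every categorical grid (Theorem 1).
- Section IV removes the three conditions above and the factor $N/\alpha$, and transfers the guarantee from the surrogate to (1) itself (Theorem 2). It also reduces the number of atoms needed for accuracy $\epsilon_{opt}$ from $O(\alpha^{-2}\epsilon_{opt}^{-2})$ to $O(\sqrt{\log(1/\alpha)}/\epsilon_{opt})$ (Lemma 1).
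- Section V proves that the minimax number of trajectories is $1/(\alpha\epsilon^4)$ up to logarithmic factors, for fixed discount factor and policy regularity (Theorems 3 and 4). For the expected cost, $O(\epsilon^{-3})$ trajectories suffice [13], [14].

## II. Preliminaries

### A. Markov Decision Processes (MDPs)

Let $(\mathcal S,\mathcal A,P,C,\gamma)$ be a finite MDP with $\gamma\in(0,1)$ and costs normalized to $[0,1]$. Write $h=1/(1-\gamma)$ and $c_t=C(s_t,a_t)$, so that $Z_\theta^s=\sum_{t\ge0}\gamma^tc_t\in[0,h]$. Norms are Euclidean for vectors and spectral for matrices. We use one standard assumption on the policy class [6], [13].

**Assumption 1.** Each $\pi_\theta(a|s)$ is positive and twice continuously differentiable on $\mathbb R^d$, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le G^2$.

The softmax policies used in [1] satisfy it with $G=\sqrt2$.

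### B. CVaR and Stationarity

For $\alpha\in(0,1]$ and $Z\in[0,h]$,

$$\mathrm{CVaR}_\alpha(Z)=\min_{q\in[0,h]}\Big\{q+\tfrac1\alpha\mathbb E(Z-q)_+\Big\}.$$

The minimum is attained at every *$\alpha$-threshold*, meaning every $q\in[0,h]$ with $\mathbb P(Z>q)\le\alpha\le\mathbb P(Z\ge q)$ [2]. CVaR is monotone, translation equivariant, and subadditive.

Since $F_\alpha$ can have kinks, we use the Clarke subdifferential $\partial$ [15].

**Definition 1.** A point $\theta$ is *$(r,\epsilon)$-stationary* for a locally Lipschitz $f$ if there are $\theta'$ and $g\in\partial f(\theta')$ with $\|\theta'-\theta\|\le r$ and $\|g\|\le\epsilon$. It is *$\epsilon$-stationary* if this holds with $r=\epsilon/(G^2h^3)$.

This is the usual near-stationarity criterion for weakly convex functions [16], applied to $-F_\alpha$. Theorem 1 explains the scale $G^2h^3$.

### C. Distributional Reinforcement Learning

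Fix $N\ge2$, the mesh $\Delta=h/(N-1)$, and atoms $z_i=(i-1)\Delta$. The projection $\Pi_{\mathcal C}$ splits a point mass between its two neighboring atoms while preserving its mean, and extends linearly. Put $K_c=\Pi_{\mathcal C}(b_{c,\gamma})_\#$, where $b_{c,\gamma}(z)=c+\gamma z$. For a family $\eta=(\eta^{(s,a)})$ of laws on the grid, set

$$\eta^s=\sum_a\pi_\theta(a|s)\eta^{(s,a)},\qquad(\Pi_{\mathcal C}\mathcal T^\pi\eta)^{(s,a)}=\sum_{s'}P(s'|s,a)K_{C(s,a)}\eta^{s'}.$$

Let $\eta_{N,k}$ be the $k$-th iterate of this operator and $\eta_{N,\infty}$ its unique fixed point [12]. Writing $\langle\nu,\varphi\rangle=\int\varphi\,d\nu$, the surrogate objective of [1] is

$$F_{\alpha,N}(\theta)=\min_{q\in[0,h]}J_\alpha(\theta,q),\qquad J_\alpha(\theta,q)=q+\tfrac1\alpha\big\langle\eta^s_{N,\infty},(\cdot-q)_+\big\rangle .$$

The categorical policy gradient theorem [1, Theorem 2] states that $\nabla\eta^s_{N,\infty}=\Gamma(\eta_{N,\infty})$, where

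$$\Gamma(\eta)=\mathbb E_\theta\Big[\sum_{t\ge0}K_{c_0}\cdots K_{c_{t-1}}\sum_a\nabla\pi_\theta(a|s_t)\,\eta^{(s_t,a)}\Big].\tag{2}$$

Appendix I verifies this identity and shows that the series converges without an absorbing state.

## III. Semiconcavity of the CVaR Objective

Gradient descent needs only a quadratic upper bound on the objective, and such a bound can hold at a kink. Define

$$\omega=\min\{1,\Delta\},\qquad\beta_N=2G^2h^3\Big(1+3\sqrt\omega\,\big(3+\log\tfrac1\alpha\big)^2\Big).$$

**Theorem 1 (Semiconcavity).** Let Assumption 1 hold and let $\alpha\in(0,1]$.

(i) If $\alpha'\in[\alpha/2,1]$ and $q$ is an $\alpha'$-threshold of $\eta^s_{N,\infty}$ at $\theta$, then $\|\nabla^2_\theta J_{\alpha'}(\theta,q)\|\le\beta_N$. Moreover, for all $\theta'$,

$$F_{\alpha',N}(\theta')\le F_{\alpha',N}(\theta)+\nabla_\theta J_{\alpha'}(\theta,q)^\top(\theta'-\theta)+\tfrac{\beta_N}2\|\theta'-\theta\|^2.\tag{3}$$

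(ii) The function $F_\alpha(\theta)-G^2h^3\|\theta\|^2$ is concave.

By integration, (ii) extends to every spectral risk measure $\int F_\alpha\,\mu(d\alpha)$, where $\mu$ is a probability measure on $(0,1]$. Proofs of all results in the main text are in Appendix II.

It is classical that a minimum of uniformly smooth functions is semiconcave [17], but that argument gives a constant of order $1/\alpha$. At first order, the tail probability is known to cancel this factor (see, e.g., [18]). Theorem 1 obtains the cancellation at second order, over an infinite horizon and through the repeated projections.

## IV. Convergence of CDPG without Quantile Separation

### A. Categorical Approximation

We first compare the surrogate with the true objective.

**Lemma 1 (Finite-Support Error).** For every $\theta$,

$$0\le F_{\alpha,N}(\theta)-F_\alpha(\theta)\le\Delta\sqrt{\tfrac h2\log\tfrac1\alpha}.$$

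The optimal values thus differ by at most $\epsilon_{opt}$ once $N-1\ge h^{3/2}\sqrt{\log(1/\alpha)/2}/\epsilon_{opt}$. Lemma 3 of [1] asks for $N-1\ge h^3/(\alpha^2\epsilon_{opt}^2)$. The proof views $\Pi_{\mathcal C}$ as randomized rounding. The same coupling gives a finite-horizon error of horizon times mesh in [19]; we additionally use cancellation between the rounding errors.

### B. CDPG Algorithm

Algorithm 1 is the method of [1] with a stopping test. As in the analysis in [1], the expectation in (2) is exact, while policy evaluation is inexact. Sampling is treated in Section V.

**Algorithm 1 (CDPG).** Given $\theta$, $\beta$, $k$, and $\epsilon$, repeat:

1. *Policy evaluation.* Compute $\eta_{N,k}$ from any initial family of laws on the grid. Let $\tilde q$ be an atom that is an $\alpha$-threshold of $\eta^s_{N,k}$.
2. *Gradient.* Set $v=\frac1\alpha\langle\Gamma(\eta_{N,k}),(\cdot-\tilde q)_+\rangle$.
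3. *Policy improvement.* If $\|v\|\le\epsilon/4$, return $\theta$. Otherwise set $\theta\leftarrow\theta-v/\beta$.

### C. Finite-Time Convergence with Inexact Policy Evaluation

Without separation, $\tilde q$ can be far from the correct quantile however small the evaluation error is. It is nevertheless an exact threshold for a nearby level $\alpha'$, so (3) applies.

**Theorem 2 (CDPG Convergence).** Let Assumption 1 hold, and let $0<\epsilon\le Gh^2$, $\beta\ge\beta_N$, and

$$k\ge h\log\frac{256\,\beta hN}{\alpha^2\epsilon^2}.$$

(i) For every $N\ge2$, Algorithm 1 started at $\theta_1$ returns an $(\epsilon/\beta,\epsilon)$-stationary point of $F_{\alpha,N}$ after at most $128\beta\,(F_{\alpha,N}(\theta_1)-\inf F_{\alpha,N})/\epsilon^2$ updates.

(ii) Suppose that

$$N-1\ge\max\Big\{h\big(3+\log\tfrac1\alpha\big)^4,\ \ 64G^2h^{9/2}\epsilon^{-2}\sqrt{\log\tfrac1\alpha}\Big\}.$$

Then $\beta=8G^2h^3$ is admissible. With this choice, the output is an $\epsilon$-stationary point of the true objective $F_\alpha$, and the number of updates is at most

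$$\frac{1024\,G^2}{(1-\gamma)^4\,\epsilon^2}.$$

**Remark 1 (Comparison with [1]).** Under uniform quantile separation, continuity of the masses makes the quantile locally constant in $\theta$, and hence equal to a single $q$ on $\mathbb R^d$. Then $F_{\alpha,N}=J_\alpha(\cdot,q)$ is $\beta$-smooth by Theorem 1. Part (i) gives $\|\nabla F_{\alpha,N}\|\le2\epsilon$ at the output, which is the conclusion of [1, Theorem 3].

Part (i) also holds under the derivative assumptions of [1] in place of Assumption 1. If $\sum_a\|\nabla\pi_\theta(a|s)\|\le G$ and the masses have Hessians of norm at most $C_P$, then (3) holds with the constant $2NC_Ph/\alpha$. The proof then applies with $\beta=\max\{2G^2h^3,2NC_Ph/\alpha\}$, still without separation or absorption.

## V. A Model-Free Algorithm with Near-Optimal Sample Complexity

Now the learner knows the policy class but observes the MDP only through trajectories. A gradient step gains about $\epsilon^2$, so its threshold should be optimal to within about $\epsilon^2$. Estimating that threshold afresh at each of $\epsilon^{-2}$ steps would cost order $\epsilon^{-6}$ trajectories. Instead, we take a step for every threshold and prune the candidates at several scales. Only one high-accuracy batch is drawn, at the end.

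### A. Categorical Estimates

Fix $0<\epsilon\le Gh^2$ and a failure probability $\delta\in(0,1)$. Set

$$H=\Big\lceil4h\log\frac{40Gh^2}{\epsilon}\Big\rceil,\qquad\xi=\frac{\epsilon}{21GHh},\qquad N=\lceil\xi^{-2}\rceil+1 .$$

Note that $\xi<1/300$. For an integer $2\le B\le1/\xi$, set

$$D=\lceil\log_B(1/\xi)\rceil,\quad\sigma=B^{-D},\quad\kappa=\frac{\xi}{2BD},\quad M=(BN)^{D+1},\quad\Lambda=\log\frac{42M^4}{\delta}.$$

We use the rescaled parameter $x=GH\theta$, the truncated cost $Y=h^{-1}\sum_{t<H}\gamma^tc_t\in[0,1]$, and atoms $y_i=(i-1)/(N-1)$. Define

$$U_i(x)=\tfrac1\alpha\mathbb E_x(Y-y_i)_+,\qquad f_i(x)=y_i+U_i(x),\qquad f(x)=\min_{i\in[N]}f_i(x).$$

Then $f\in[0,1]$ is the CVaR of the categorical projection of $Y$. Call $i$ *active* at $x$ if $f_i(x)=f(x)$.

The algorithm maintains an anchor $\bar x$. A *$u$-batch* consists of $n=\lceil200\Lambda/(\alpha u^2)\rceil$ fresh independent trajectories $\tau_1,\dots,\tau_n$ of length $H$, drawn under the anchor policy. It defines

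$$\hat f_i(x)=y_i+\frac1{\alpha n}\sum_{m=1}^nw_x(\tau_m)\,(Y(\tau_m)-y_i)_+,\qquad w_x(\tau)=\prod_{t<H}\frac{\pi_x(a_t|s_t)}{\pi_{\bar x}(a_t|s_t)},$$

and $\hat f=\min_i\hat f_i$. Hats always refer to the most recent batch.

### B. Multiscale CDPG Algorithm

**Procedure Search$(j,\mathcal X)$.** It returns a set $S(x)$ of at most $N$ points for each root $x\in\mathcal X$.

- If $j=0$, add $\mathcal X$ to the archive, draw one $\kappa$-batch, and return
 $$S(x)=\big\{x-\sigma\nabla\hat f_i(x)/\|\nabla\hat f_i(x)\|:\ i\in[N]\big\},\qquad 0/0:=0.$$
- If $j\ge1$, set $S(x)=\{x\}$, perform the following round $B$ times, and return $S$.
  1. Call $S'=\text{Search}(j-1,\bigcup_{x\in\mathcal X}S(x))$ and put $W(x)=\bigcup_{x'\in S(x)}S'(x')$.
  2. Draw one $\kappa$-batch. Replace $S(x)$ by a set consisting of one minimizer of $\hat f_i$ over $W(x)$ for each $i\in[N]$.

**Algorithm 2 (Multiscale CDPG).** From any anchor $\bar x$, run at most $\lfloor1/\xi\rfloor+1$ epochs:

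1. Empty the archive and call $S=\text{Search}(D,\{\bar x\})$.
2. Draw a $\kappa$-batch and let $x^+$ minimize $\hat f$ over $S(\bar x)$. If $\hat f(x^+)\le\hat f(\bar x)-2\xi$, set $\bar x\leftarrow x^+$ and begin the next epoch.
3. Otherwise draw a $\xi^2$-batch. Find an archived $x$ and an index $i$ with $\hat f_i(x)\le\hat f(x)+2\xi^2$ and $\|\nabla\hat f_i(x)\|\le9\xi$, and return $\theta=x/(GH)$.

If no such pair exists, or the epochs run out, return an arbitrary point.

Pruning is cheap because the error in comparing two candidates on a common batch is proportional to their distance. This principle, and the use of short steps to bound importance weights, come from variance-reduced policy gradient [20], [21]. The recursion resembles merge-and-reduce schemes for coresets [22]. Bounding the variance of the tail excess to pay $1/\alpha$ instead of $1/\alpha^2$ is familiar from CVaR regret analysis [23], [24].

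### C. Upper and Lower Bounds

**Theorem 3 (Sample Complexity).** Under Assumption 1, Algorithm 2 returns an $\epsilon$-stationary point of $F_\alpha$ with probability at least $1-\delta$. It uses $O(B^3D^2\Lambda/(\alpha\xi^4))$ trajectories of length $H$. For $B=2$, this is

$$\widetilde O\!\left(\frac{G^4}{\alpha\,(1-\gamma)^8\,\epsilon^4}\right),$$

where $\widetilde O$ hides only powers of $\log(40Gh^2/\epsilon)$ and $\log(2/\delta)$. The bound does not depend on $d$, $|\mathcal S|$, or $|\mathcal A|$.

**Remark 2 (Running time).** Each batch is evaluated at no more than $M$ points. For $B=2$ we have $M=\exp(O(\log^2(1/\xi)))$, so the running time is quasi-polynomial. For fixed $\nu\in(0,1]$, the choice $B=\lceil\xi^{-\nu/3}\rceil$ gives $D\le\lceil3/\nu\rceil$. The algorithm then runs in polynomial time and uses $\widetilde O(\alpha^{-1}\xi^{-4-\nu})$ trajectories.

The dependence on $\alpha$ and $\epsilon$ in Theorem 3 cannot be improved beyond logarithmic factors.

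**Theorem 4 (Lower Bound).** Let $\gamma\in(0,1)$, $G>0$, $0<\alpha\le1/2$, and $0<\epsilon\le2^{-11}\gamma Gh$. There are two MDPs with four states and four actions, and a one-parameter policy class satisfying Assumption 1, with the following property. If an algorithm uses at most $n$ trajectories and returns an $\epsilon$-stationary point of $F_\alpha$ with probability at least $3/4$ in each MDP, then

$$n\ge\frac{(\gamma Gh)^4}{2^{37}\,\alpha\,\epsilon^4}.$$

The same bound holds for the number of calls to a generative model.

The obstruction is a kink. In the construction, changing a tail probability by order $\alpha\epsilon^2$ switches the active threshold, and this moves every stationary point by order $\epsilon$.

## VI. Conclusions

Static CVaR is semiconcave in the policy parameter, uniformly in the risk level. As a result, CDPG converges without quantile separation, and on fine grids its iteration bound is free of $\alpha$ and $N$. The risk level instead enters the sample complexity, which is $1/(\alpha\epsilon^4)$ up to logarithmic factors. These guarantees concern stationarity, not global optimality, and the lower bound is a worst case over policy classes. Two questions remain open: the sharp dependence on $1-\gamma$, and whether the exponent $4$, rather than $4+\nu$, is attainable in polynomial time.

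## Appendix I. Useful Properties of the Operators

**Proposition 1.** Let $\varphi$ be $1$-Lipschitz on $[0,h]$, and suppose that $\sum_a\|\nabla\pi_\theta(a|s)\|\le G$ for all $s$, as Assumption 1 implies.

(a) $|\langle\eta_{N,k}^{(s,a)}-\eta_{N,\infty}^{(s,a)},\varphi\rangle|\le\gamma^kh$, and likewise for the state laws.

(b) The series (2) converges, with $\|\langle\Gamma(\eta),\varphi\rangle\|\le Gh^2$ and $\|\langle\Gamma(\eta_{N,k})-\Gamma(\eta_{N,\infty}),\varphi\rangle\|\le\gamma^kGh^2$.

(c) If the masses of $\eta_{N,\infty}$ are differentiable in $\theta$, then $\nabla\eta^s_{N,\infty}=\Gamma(\eta_{N,\infty})$.

*Proof.* Let $\bar\varphi$ be the piecewise linear interpolant of $\varphi$ on the grid. Then $\langle K_c\nu,\varphi\rangle=\langle\nu,\bar\varphi(c+\gamma\,\cdot)\rangle$, and the new test function is $\gamma$-Lipschitz. Iterating,

$$\langle K_{c_0}\cdots K_{c_{t-1}}\nu,\varphi\rangle=\langle\nu,\varphi_t\rangle,$$

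where $\varphi_t$ is $\gamma^t$-Lipschitz and so has oscillation at most $\gamma^th$. Unrolling $k$ Bellman steps gives (a).

Since $\sum_a\nabla\pi_\theta(a|s)=0$, we may subtract $\varphi_t(0)$ from $\varphi_t$ in the $t$-th term of (2). That term is thus at most $G\gamma^th$ in norm. By (a), it changes by at most $G\gamma^{t+k}h$ when $\eta_{N,k}$ replaces $\eta_{N,\infty}$. Summing over $t$ gives (b).

For (c), differentiate the fixed-point equation:

$$\nabla\eta^s_{N,\infty}=\sum_a\nabla\pi_\theta(a|s)\eta_{N,\infty}^{(s,a)}+\mathbb E_\theta\big[K_{c_0}\nabla\eta^{s_1}_{N,\infty}\big].$$

After $t$ substitutions, the remainder tested against $\varphi$ is $\mathbb E_\theta\langle\nabla\eta^{s_t}_{N,\infty},\varphi_t\rangle$. This is $O(\gamma^t)$, because there are finitely many measures $\nabla\eta_{N,\infty}^{s'}$ and each has total mass zero. ∎

**Proposition 2 (Monotone coupling).** Let $\tau$ be a trajectory with discounted cost $Z$. There are variables $0=X_0\le X_1\le\cdots$ with limit $X\sim\eta^s_{N,\infty}$, where $X_k$ is a fixed function of $c_0,\dots,c_{k-1}$ and of auxiliary randomness independent of $\tau$, such that:

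(a) $\mathbb E[X_k\mid\tau]=\sum_{t<k}\gamma^tc_t$ and $\mathbb E[X\mid\tau]=Z$;

(b) $X-X_k\le h(\gamma^k+\omega)$;

(c) $\mathbb E\,e^{\lambda(X-Z)}\le e^{\lambda^2\Delta^2h/8}$ for all $\lambda\in\mathbb R$.

*Proof.* Let $u_0,u_1,\dots$ be independent and uniform on $[0,1)$, and put $R_t(y)=\Delta\lfloor y/\Delta+u_t\rfloor$. For $y\in[0,h]$, the variable $R_t(y)$ has law $\Pi_{\mathcal C}\delta_y$ and mean $y$, and it is nondecreasing in $y$. For fixed $k$, define

$$V_k=0,\qquad V_t=R_t(c_t+\gamma V_{t+1})\quad(t<k),\qquad X_k=V_0.$$

Then $X_k$ has the law $\eta^s_{N,k}$ obtained from the initial family $\delta_0$. Monotonicity of the $R_t$ gives $X_k\le X_{k+1}$, and Proposition 1(a) identifies the law of the limit. Unbiasedness gives (a).

For fixed $u_t$, all errors $R_t(y)-y$ lie in $(\Delta(u_t-1),\Delta u_t]$. Hence $R_t(y)-R_t(y')\le y-y'+\Delta$. Comparing the recursions for $X_n$ and $X_k$, with $n>k$, gives $X_n-X_k\le\gamma^kh+\Delta h$. Together with $X\le h$, this proves (b).

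Finally, $X_k-\sum_{t<k}\gamma^tc_t=\sum_{t<k}\gamma^te_t$, where $e_t=V_t-c_t-\gamma V_{t+1}$. Given $\tau$ and $u_{t+1},u_{t+2},\dots$, the error $e_t$ is centered and lies in an interval of length $\Delta$. Apply Hoeffding's lemma successively, use $\sum_t\gamma^{2t}\le h$, and let $k\to\infty$ to obtain (c). ∎

## Appendix II. Omitted Proofs

### A. Proofs in Section III

**Proof of Theorem 1.** *Differentiability.* Fix $q\in[0,h]$. Let $\varphi(z)=(z-q)_+$ and

$$d_k=\mathbb E[\varphi(X_{k+1})-\varphi(X_k)\mid\tau].$$

By Proposition 2, $d_k\in[0,\gamma^k]$ is a function of the first $k+1$ state-action pairs and does not depend on $\theta$. As $\varphi(0)=0$, we have $\mathbb E_\theta\varphi(X)=\sum_k\mathbb E_\theta d_k$. Differentiating the likelihood of these $k+1$ pairs gives

$$\|\nabla\mathbb E_\theta d_k\|\le(k+1)G\,\mathbb E_\theta d_k,\qquad\|\nabla^2\mathbb E_\theta d_k\|\le(k+1)(k+2)G^2\,\mathbb E_\theta d_k .$$

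The differentiated series converge uniformly, so $J_{\alpha'}(\cdot,q)$ is $C^2$. The functions $(z-z_i)_+$ and the constants span all functions on the grid, and the start state was arbitrary. Hence the masses of $\eta_{N,\infty}$ are $C^2$, and Proposition 1(c) applies.

*Curvature at a threshold.* Let $r_j=\sum_{k\ge j}\mathbb E_\theta d_k=\mathbb E_\theta[\varphi(X)-\varphi(X_j)]$. Since $(k+1)(k+2)=2\sum_{j=0}^k(j+1)$,

$$\|\nabla_\theta^2J_{\alpha'}(\theta,q)\|\le\frac{2G^2}{\alpha'}\sum_{j\ge0}(j+1)r_j.\tag{4}$$

We have $\varphi(X)-\varphi(X_j)\le\mathbf 1_{\{X>q\}}(X-X_j)$. If $q$ is an $\alpha'$-threshold at $\theta$, Proposition 2(a) and (b) therefore give

$$r_j\le h\min\{\gamma^j,\alpha'(\gamma^j+\omega)\}\le h\alpha'\gamma^j+h\min\{\gamma^j,\alpha'\omega\}.$$

Take $p=1/(2+\log(1/\alpha'))\le1/2$. Then

$$\min\{\gamma^j,\alpha'\omega\}\le\gamma^{pj}(\alpha'\omega)^{1-p}\le3\alpha'\sqrt\omega\,\gamma^{pj}.$$

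Also $\sum_j(j+1)\gamma^j=h^2$, and $\sum_j(j+1)\gamma^{pj}\le h^2/p^2$ because $1-\gamma^p\ge p(1-\gamma)$. So (4) is at most $2G^2h^3(1+3\sqrt\omega/p^2)$. Since $\alpha'\ge\alpha/2$, this is at most $\beta_N$.

*From local to global.* Let $\beta'>\beta_N$ and $\Phi=F_{\alpha',N}-\frac{\beta'}2\|\cdot\|^2$. This function is continuous. At each point it is touched from above by the $C^2$ function $J_{\alpha'}(\cdot,q)-\frac{\beta'}2\|\cdot\|^2$, where $q$ is a threshold at that point, and the Hessian of this function is negative definite there.

If $\Phi$ were not concave, then on some segment $\Phi$ minus its chord would have an interior minimum. The touching function minus the chord would have a minimum at the same point, contradicting its negative second derivative. Letting $\beta'\downarrow\beta_N$ shows that $F_{\alpha',N}-\frac{\beta_N}2\|\cdot\|^2$ is concave. The gradient of a differentiable function touching a concave function from above is a supergradient, which gives (3).

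For (ii), let $N\to\infty$. Then $\beta_N\to2G^2h^3$, and $F_{\alpha,N}\to F_\alpha$ by Lemma 1, whose proof below uses only Proposition 2. ∎

### B. Proofs in Section IV

**Proof of Lemma 1.** Since $\mathbb E[X\mid\tau]=Z$, Jensen's inequality gives $\mathbb E(X-q)_+\ge\mathbb E(Z-q)_+$ for all $q$. This is the lower bound.

By subadditivity, $F_{\alpha,N}-F_\alpha\le\mathrm{CVaR}_\alpha(X-Z)$. The right side equals $\mathbb E[\zeta(X-Z)]$ for some probability density $0\le\zeta\le1/\alpha$. For $\lambda>0$, Jensen's inequality and Proposition 2(c) give

$$\mathbb E[\zeta(X-Z)]\le\frac1\lambda\log\mathbb E\big[\zeta e^{\lambda(X-Z)}\big]\le\frac{\log(1/\alpha)}\lambda+\frac{\lambda\Delta^2h}8 .$$

Take the infimum over $\lambda$. ∎

The following supporting lemma converts upper bounds into stationarity.

**Lemma 2.** If $\Phi$ is locally Lipschitz and $\Phi\le\Phi(\theta)+\epsilon r$ on the closed ball of radius $r$ about $\theta$, then $\theta$ is $(r,\epsilon)$-stationary for $\Phi$.

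*Proof.* The function $\Phi-\epsilon\|\cdot-\theta\|$ is no larger on the boundary than at the center, so it has an interior maximizer $\theta'$. Fermat's rule and the sum rule [15] give an element of $\partial\Phi(\theta')$ of norm at most $\epsilon$. ∎

Both $F_\alpha$ and $F_{\alpha,N}$ are concave up to a quadratic, and hence locally Lipschitz.

**Proof of Theorem 2.** Put $\varrho=\gamma^kN/\alpha$. The choice of $k$ gives $\varrho\le\alpha\epsilon^2/(256\beta h)$. Using $\epsilon\le Gh^2$ and $\beta\ge2G^2h^3$, we get

$$\varrho\le\tfrac12,\qquad2\varrho h\le\frac{\epsilon^2}{128\beta},\qquad\frac{3\varrho Gh^2}\alpha\le\frac\epsilon{16}.\tag{5}$$

Fix an iterate $\theta$. Indicator functions on the grid are $1/\Delta$-Lipschitz. By Proposition 1(a), the tail probabilities of $\eta^s_{N,k}$ and $\eta^s_{N,\infty}$ thus differ by at most $\gamma^kh/\Delta\le\varrho\alpha$. Let $\alpha'$ be the point of $[\mathbb P(X>\tilde q),\mathbb P(X\ge\tilde q)]$ nearest to $\alpha$. Then $|\alpha'-\alpha|\le\varrho\alpha$, so $\alpha'\in[\alpha/2,1]$, and $\tilde q$ is an $\alpha'$-threshold of $\eta^s_{N,\infty}$.

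For a variable in $[0,h]$ and levels $\alpha_1\le\alpha_2$, we have $\mathrm{CVaR}_{\alpha_2}\le\mathrm{CVaR}_{\alpha_1}$ and $\alpha_1\mathrm{CVaR}_{\alpha_1}\le\alpha_2\mathrm{CVaR}_{\alpha_2}$. The two values thus differ by at most $(1-\alpha_1/\alpha_2)h$. Hence $|F_{\alpha',N}-F_{\alpha,N}|\le\varrho h$ everywhere. By Proposition 1(b) and (c),

$$\|v-\nabla_\theta J_{\alpha'}(\theta,\tilde q)\|\le\frac{\gamma^kGh^2}\alpha+\Big|\frac1\alpha-\frac1{\alpha'}\Big|Gh^2\le\frac{3\varrho Gh^2}\alpha .$$

Combining these bounds with (3) and (5), for every $y\in\mathbb R^d$,

$$F_{\alpha,N}(\theta+y)\le F_{\alpha,N}(\theta)+v^\top y+\frac\epsilon{16}\|y\|+\frac\beta2\|y\|^2+\frac{\epsilon^2}{128\beta}.\tag{6}$$

If $\|v\|>\epsilon/4$, the step $y=-v/\beta$ lowers $F_{\alpha,N}$ by at least

$$\frac{\|v\|^2}{4\beta}-\frac{\epsilon^2}{128\beta}\ge\frac{\epsilon^2}{128\beta}.$$

This bounds the number of updates. At termination $\|v\|\le\epsilon/4$, so for $\|y\|\le r:=\epsilon/\beta$, (6) gives

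$$F_{\alpha,N}(\theta+y)-F_{\alpha,N}(\theta)\le\big(\tfrac14+\tfrac1{16}+\tfrac12+\tfrac1{128}\big)\epsilon r\le\tfrac78\epsilon r.$$

Lemma 2 proves (i).

In (ii), the first condition on $N$ gives $\beta_N\le8G^2h^3$. The second, with Lemma 1, gives $0\le F_{\alpha,N}-F_\alpha\le\epsilon r/8$. Therefore $F_\alpha(\theta+y)\le F_\alpha(\theta)+\epsilon r$ for $\|y\|\le r$, and Lemma 2 applies to $F_\alpha$. The count follows from $0\le F_{\alpha,N}\le h$. ∎

### C. Proofs in Section V

In the variable $x$, the log-likelihood of a length-$H$ trajectory has gradient and Hessian of norm at most $1$. Consequently,

$$\|\nabla w_x\|\le w_x\le e^{\|x-\bar x\|},\qquad U_i(x')\le e^{\|x'-x\|}U_i(x),\qquad\|\nabla^2f_i(x)\|\le2U_i(x).\tag{7}$$

We record three facts about Search that hold for every outcome of the samples.

- *Distance.* By induction on $j$, every point generated from a root $x$ in a level-$j$ call, including its subcalls, is within $\sigma B^j$ of $x$. So all points of an epoch are within distance $1$ of $\bar x$.
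- *Size.* A level-$j$ call has at most $N^{D-j}$ roots, each $W(x)$ has at most $N^2$ points, and the archive has at most $(BN)^D$ points. So every batch is used at no more than $M$ points, all determined before it is drawn.
- *Batches.* A level-$j$ call draws $n_j$ batches, where $n_0=1$ and $n_j=B(n_{j-1}+1)$. So an epoch draws at most $n_D+1\le3B^D$ batches of accuracy $\kappa$. There are at most $2/\xi\le2B^D$ epochs, and at most $7B^{2D}$ batches in total.

**Lemma 3 (Batch accuracy).** With probability at least $1-\delta$, the following holds for every $u$-batch, every $i$, and all points $x\ne x'$ at which the batch is used. Each of

$$|\hat f_i(x)-f_i(x)|,\qquad\|\nabla\hat f_i(x)-\nabla f_i(x)\|,\qquad\frac{|(\hat f_i-f_i)(x)-(\hat f_i-f_i)(x')|}{\|x-x'\|}$$

is at most $u(1+3f_i(x))/4$. In particular, each is at most $u$ when $i$ is active at $x$, and $|\hat f(x)-f(x)|\le u$.

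*Proof.* We use the following Bernstein inequality [25, Lemma 2]. Let $Q$ take values in a Hilbert space, with $\|Q\|\le b$. With probability at least $1-2e^{-\Lambda}$, the mean of $n$ independent copies of $Q$ is within

$$2b\Lambda/n+\sqrt{2\Lambda\,\mathbb E\|Q\|^2/n}$$

of $\mathbb EQ$.

Condition on the past. Each quantity in the lemma is the deviation of such a mean, and (7) gives $\|Q\|\le3(Y-y_i)_+/\alpha$ in all three cases. So we may take $b=3/\alpha$, and $\mathbb E\|Q\|^2\le9U_i(\bar x)/\alpha$. The deviation is at most

$$0.03u^2+0.3u\sqrt{U_i(\bar x)}\le u(1+U_i(\bar x))/4 .$$

By (7), $U_i(\bar x)\le3f_i(x)$. There are at most $7B^{2D}\cdot3NM^2\le21M^4$ estimates, and each fails with conditional probability at most $\delta/(21M^4)$. A union bound gives the first claim.

An active index has $f_i(x)\le1$, which gives the error bound $u$ and also $\hat f\le f+u$. For every $i$, we have $\hat f_i\ge(1-3u/4)f_i-u/4\ge f-u$. ∎

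From now on, assume the event of Lemma 3. Call $x$ *good* if $\|\nabla f_i(x)\|\le8\xi$ for some $i$ active at $x$.

**Lemma 4 (Progress).** If a call Search$(j,\mathcal X)$ archives no good point, then for every $x\in\mathcal X$,

$$\min_{S(x)}f\le f(x)-\sigma B^j(5\xi-2jB\kappa).$$

*Proof.* Let $j=0$ and let $i$ be active at $x$, so that $\|\nabla f_i(x)\|>8\xi$. The unit vector along $\nabla\hat f_i(x)$ has inner product at least $\|\nabla f_i(x)\|-2\kappa$ with $\nabla f_i(x)$. By (7), $\|\nabla^2f_i\|\le2e^\sigma\le4$ along the step. Since $2\kappa\le\xi$ and $\sigma\le\xi$, the resulting point $x'\in S(x)$ satisfies

$$f(x')\le f_i(x')\le f(x)-\sigma(8\xi-2\kappa)+2\sigma^2\le f(x)-5\xi\sigma .$$

Let $j\ge1$ and consider one round. By induction, $\min_{W(x)}f$ is below the previous value of $\min_{S(x)}f$ by at least $\sigma B^{j-1}(5\xi-2(j-1)B\kappa)$. Let $x^*$ minimize $f$ over $W(x)$, let $i$ be active at $x^*$, and let $x'$ be the point retained for this $i$. Then $\hat f_i(x')\le\hat f_i(x^*)$, so the third bound of Lemma 3 gives

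$$f(x')\le f_i(x')\le f_i(x^*)+\kappa\|x'-x^*\|\le f(x^*)+2\kappa\sigma B^j .$$

Each round therefore lowers $\min_{S(x)}f$ by at least $\sigma B^{j-1}(5\xi-2jB\kappa)$. Sum over the $B$ rounds. ∎

**Proof of Theorem 3.** *Termination.* Since $\kappa\le\xi/4$, each change of anchor lowers $f$ by at least $2\xi-2\kappa\ge\xi$. As $f\in[0,1]$, some epoch reaches Step 3.

The archive of that epoch contains a good point. Otherwise Lemma 4, with $\sigma B^D=1$ and $2DB\kappa=\xi$, would give $\min_{S(\bar x)}f\le f(\bar x)-4\xi$, and the test in Step 2 would succeed. By Lemma 3, a good point and its index pass both tests in Step 3. So the algorithm finds a pair $(x,i)$.

*The returned pair.* It satisfies $\hat f_i(x)\le f(x)+3\xi^2$. Lemma 3 then forces $f_i(x)\le2$, so the estimation errors for this pair are at most $2\xi^2$. Hence

$$f_i(x)\le f(x)+5\xi^2,\qquad\|\nabla f_i(x)\|\le10\xi .$$

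By (7), $\|\nabla^2f_i\|\le8$ within distance $\xi$ of $x$. Therefore

$$f(x')\le f_i(x')\le f(x)+19\xi^2\qquad\text{for }\|x'-x\|\le\xi.\tag{8}$$

*Passing to $F_\alpha$.* Put $\bar\epsilon=\epsilon/(Gh^2)$ and $t=H/h\ge4\log(40/\bar\epsilon)$, so that $\xi=\bar\epsilon/(21t)$. Since $t^2e^{-t}\le3e^{-t/2}\le\bar\epsilon^2/441$, we have $\gamma^H\le e^{-t}\le\xi^2$. Thus

$$0\le F_\alpha/h-\mathrm{CVaR}_\alpha(Y)\le\xi^2.$$

Rounding an optimal threshold up to the next atom shows that $0\le f-\mathrm{CVaR}_\alpha(Y)\le\xi^2$. Hence $|f-F_\alpha/h|\le\xi^2$ at every parameter.

Let $r=\xi/(GH)$. By (8), for $\|\theta'-\theta\|\le r$,

$$F_\alpha(\theta')\le F_\alpha(\theta)+21h\xi^2=F_\alpha(\theta)+\epsilon r .$$

Since $H\ge h$, we have $r\le\epsilon/(G^2h^3)$. Lemma 2 shows that $\theta$ is $\epsilon$-stationary.

*Sample count.* Since $B^D\le B/\xi$, the algorithm draws at most $6B/\xi^2$ batches of accuracy $\kappa$ and one of accuracy $\xi^2$. The number of trajectories is at most

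$$\frac{6B}{\xi^2}\Big\lceil\frac{800B^2D^2\Lambda}{\alpha\xi^2}\Big\rceil+\Big\lceil\frac{200\Lambda}{\alpha\xi^4}\Big\rceil=O\Big(\frac{B^3D^2\Lambda}{\alpha\xi^4}\Big).\qquad∎$$

**Proof of Theorem 4.** *Construction.* Put $\lambda=512\epsilon/(\gamma Gh)\le1/4$ and $\vartheta=G\theta/2$. Label the four actions by the four multiples $\phi$ of a right angle. In every state, let

$$\pi_\theta(\phi)=\tfrac18\big(2+\cos(\vartheta-\phi)\big).$$

The first two derivatives of $\log\pi_\theta$ are bounded by $G/2$ and $G^2/2$, so Assumption 1 holds. Moreover, $\mathbb E_\theta\cos\phi=\frac14\cos\vartheta$ and $\mathbb E_\theta\sin\phi=\frac14\sin\vartheta$.

The start state has cost $0$ and leads to an absorbing state $V\in\{0,1,2\}$ with cost $V/2$ per step. Thus $Z=\gamma hV/2$. The two MDPs, indexed by $\pm$, have transitions

$$P_\pm(V=2\mid\phi)=\frac\alpha4(1+\cos\phi),\qquad P_\pm(V\ge1\mid\phi)=\alpha\Big(1+\frac\lambda4\sin\phi\pm\frac{3\lambda^2}{16}\Big).$$

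These define probability laws, with $P_\pm(V=1\mid\phi)\ge\alpha/4$ and $P_\pm(V=0\mid\phi)\ge3/8$.

Let $p_1=\mathbb P_\theta(V\ge1)$ and $p_2=\mathbb P_\theta(V=2)\le\alpha$. Minimizing over the thresholds $0,1,2$ gives $\mathrm{CVaR}_\alpha(V)=p_2/\alpha+\min\{1,p_1/\alpha\}$. Therefore

$$F_\alpha^\pm(\theta)=\frac{\gamma h}{32}\Psi_\pm(\vartheta),\qquad\Psi_\pm(\vartheta)=20+\cos\vartheta+\lambda\min\{0,\ \sin\vartheta\pm3\lambda\}.$$

*The stationary sets are disjoint.* Suppose that $\theta$ is $\epsilon$-stationary in one of the MDPs. Then some $\vartheta'$ with $|\vartheta'-\vartheta|\le\epsilon/(2Gh^3)\le\lambda/8$ has a subgradient $g\in\partial\Psi_\pm(\vartheta')$ with $|g|\le64\epsilon/(\gamma Gh)=\lambda/8$.

Every subgradient has the form $g=-\sin\vartheta'+t\lambda\cos\vartheta'$ with $t\in[0,1]$. Hence $|\sin\vartheta'|\le9\lambda/8<3\lambda$, and $|\cos\vartheta'|\ge3/4$.

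- In the $+$ MDP, $\sin\vartheta'+3\lambda>0$, so $t=0$. Then $|\sin\vartheta'|\le\lambda/8$ and $|\sin\vartheta|\le\lambda/4$.
- In the $-$ MDP, $\sin\vartheta'-3\lambda<0$, so $t=1$. Then $|\sin\vartheta'|\ge5\lambda/8$ and $|\sin\vartheta|\ge\lambda/2$.

So no point is $\epsilon$-stationary in both MDPs.

*Information.* The output laws of the algorithm in the two MDPs are therefore at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

The MDPs differ only in the transition out of the start state, and each trajectory or generative-model call samples that transition at most once. For every action,

$$\mathrm{KL}\big(P_+(\cdot|\phi)\,\|\,P_-(\cdot|\phi)\big)\le\chi^2\big(P_+(\cdot|\phi)\,\|\,P_-(\cdot|\phi)\big)\le\Big(\frac{3\alpha\lambda^2}8\Big)^2\Big(\frac4\alpha+\frac83\Big)\le\alpha\lambda^4 .$$

The chain rule and data processing, which allow adaptive and randomized algorithms, give $n\alpha\lambda^4\ge1/2$. Substituting $\lambda=2^9\epsilon/(\gamma Gh)$ yields the bound. ∎
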